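# Depth of Deep, Narrow MLP below the Minimum Width: A Sharp Computability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multi-Layer Perceptron (MLP) that is too narrow to be universal can still approximate many functions. We ask how deep it must be to approximate the functions that it can. Let $D(N)$ be the depth that Leaky-ReLU MLPs of width $w\ge 7$ need to reach uniform error $1/N$ on every $1$-Lipschitz map $[0,1]^n\to\mathbb R^w$ in their closure. We prove that $D$ has a computable upper bound if and only if $2w\ge 3n+3$. The same inequality determines whether membership of a piecewise linear target in the closure is decidable. For $n+3\le w\le \frac32 n+1$, we obtain matching bounds $D(N)=\mathrm{BB}(\Theta(N^n))$, where $\mathrm{BB}$ is the busy beaver function. The proof starts from Hwang's correspondence between narrow MLPs and embeddings. For the lower bound, we fold the cube into three sheets that can be pulled apart exactly when a given Diophantine system is solvable.

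## 1. Introduction

The *minimum width* is the least width at which MLPs of unrestricted depth approximate every continuous map from $[0,1]^n$ to $\mathbb R^m$. For the uniform norm and ReLU, Hanin and Sellke (2017) placed it between $n+1$ and $n+m$. Hwang (2023) showed that Leaky-ReLU MLPs of width $w$ approximate the diffeomorphisms of $\mathbb R^w$. This turned the problem into one about embeddings and gave the upper bound $\max(2n+1,m)$. More recently, Chu and Weinkove (2026) proved that $n+m$ is optimal when $m\le n\in\{2,3,4,7,8\}$.

When the width is ample, the required depth is moderate. Lipschitz targets need only polynomial depth (Hanin and Sellke, 2017; Yarotsky, 2018), as recorded in Table 1. Likewise, Vardi et al. (2022) showed that wide ReLU networks can be approximated by narrow ones at polynomial cost.

Hwang's framework also applies below the minimum width. It shows that a particular target is approximable whenever it is a limit of smooth embeddings. However, it gives no control on how complicated those embeddings are. This raises the question of this paper: *if a width suffices for a Lipschitz target, how much depth suffices?*

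The answer changes abruptly at three halves of the input dimension. Consider, for example, approximable maps from $[0,1]^4$ to $\mathbb R^7$. At width $8$, the depth is bounded by a computable function of the accuracy. At width $7$, it eventually exceeds every computable function.

The closest earlier work lies in computational topology. Matoušek et al. (2011) proved that embeddability of complexes is undecidable in codimensions zero and one. Nabutovsky (1995) and Freedman and Krushkal (2014) converted undecidability into non-computable geometric complexity. Čadek et al. (2014) encoded Diophantine equations in extension problems through Whitehead products, and Franek and Krčál (2015) applied this to robust zeros of maps. Filakovský et al. (2020) proposed combining that encoding with linked spheres to treat embeddability in higher codimension; Skopenkov (2020) describes a gap in their argument.

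We borrow the idea of this encoding. We also use the known fact that triple linking obstructs embeddings outside the metastable range $2w\ge3n+3$ (Segal and Spież, 1992; Freedman et al., 1994). Non-embeddable complexes are of no direct use here, because our domain is a cube and already embeds in $\mathbb R^n$. The obstruction must be carried by the target map, and it must fit into exactly $n$ dimensions.

The paper makes three contributions, for widths $w\ge7$.

- For $2w\le 3n+2$, we prove that approximability at width $w$ is undecidable and that the depth has no computable bound.
- If also $w\ge n+3$, we determine the depth as $\mathrm{BB}(\Theta(N^n))$. The argument $N^n$ is the order of the metric entropy of the whole Lipschitz class.
- For $2w\ge3n+3$, we prove decidability and a computable depth bound, so the threshold is exact. This part rests on the approximation criterion of Repovš and Skopenkov (1998) and Melikhov (2002), and on the algorithm of Čadek et al. (2017).

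### 1.1. Organization

Section 2 fixes the notation. Subsection 3.1 states the main theorem, and Subsection 3.2 relates MLPs to piecewise linear embeddings. Subsection 3.3 proves the upper bounds. Subsection 3.4 converts equations into sheets, and Subsection 3.5 derives the lower bound. Section 4 lists the remaining cases. Appendix A contains the proofs of four lemmas.

**Table 1.** Depth for uniform error $1/N$ on $1$-Lipschitz maps $[0,1]^n\to\mathbb R^m$. Our rows concern the approximable targets and assume $w\ge7$.

| Reference | Activation | Output | Width | Depth |
|---|---|---|---|---|
| Hanin and Sellke (2017) | ReLU | any $m$ | $n+m$ | $O(N^{n+1})$ |
| Yarotsky (2018) | ReLU | $m=1$ | $2n+10$ | $O(N^{n/2})$ |
| Hwang (2023) | Leaky-ReLU | any $m$ | $\max(2n+1,m)$ | not estimated |
| **Ours** | Leaky-ReLU | $m\le w$ | $w\ge\frac32(n+1)$ | computably bounded |
| **Ours** | Leaky-ReLU | $m=w$ | $n+3\le w\le\frac32n+1$ | $\mathrm{BB}(\Theta(N^n))$ |
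| **Ours** | Leaky-ReLU | $m=w$ | $w\le n+2$ | at least $\mathrm{BB}(\Omega(N^{w-3}))$ |

## 2. Notation and Definition

We use the following conventions.

- $I=[0,1]$. All norms, distances and Lipschitz constants refer to the maximum norm. For maps, $\|f\|$ is the uniform norm.
- For $m\le w$, we regard $\mathbb R^m$ as the span of the first $m$ standard basis vectors $e_1,\dots,e_m$ of $\mathbb R^w$.
- $X[r]$ is the closed $r$-neighborhood of a set $X$.
- $\theta^+=\max(\theta,0)$ and $\theta^-=\max(-\theta,0)$. To *clip* a number to an interval is to replace it by the nearest point of that interval.
- PL means continuous and piecewise affine. A *rational* PL map is specified by a finite triangulation with rational vertices and rational vertex values.

### 2.1. Deep, Narrow MLP

For $\beta>0$, let $\mathrm{LR}_\beta(t)=t^+-\beta t^-$, applied to each coordinate. An MLP of *depth* $L$ is a map
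$$W_L\circ \mathrm{LR}_{\beta_{L-1}}\circ\cdots\circ\mathrm{LR}_{\beta_1}\circ W_1$$
with affine maps $W_i$. The weights are arbitrary real numbers. We write $\mathcal N_{n,m,w}$ for the set of MLPs $I^n\to\mathbb R^m$ whose hidden layers have dimension at most $w$. A map is *$w$-approximable* if it lies in the uniform closure of $\mathcal N_{n,m,w}$.

MLPs with rational parameters are dense among those of the same depth, and their distance to a rational PL map is computable. Moreover, let $f$ be a rational PL map, $L$ an integer and $\epsilon$ a rational number. One can decide whether some member of $\mathcal N_{n,m,w}$ of depth at most $L$ is within $\epsilon$ of $f$, because this is a first-order sentence about the real field (Tarski, 1951).

### 2.2. Busy Beaver Function

Fix a universal partial computable function $\mathsf U$ from binary strings to $\mathbb N$. Universality means that every partial computable function $\varphi$ satisfies $\varphi(s)=\mathsf U(\pi s)$ for some fixed prefix $\pi$. The program-length version of the function of Radó (1962) is
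$$\mathrm{BB}(\ell)=\max\{\mathsf U(s): |s|\le \ell,\ \mathsf U(s)\text{ is defined}\},$$
with $\max\emptyset=0$. Thus, for each partial computable $\varphi$, there is a constant $c_\varphi$ such that
$$\varphi(s)\le \mathrm{BB}(|s|+c_\varphi)\quad\text{whenever }\varphi(s)\text{ is defined}.\tag{1}$$
In particular, $\mathrm{BB}$ eventually exceeds every computable function. The domain of $\mathsf U$ is undecidable.

## 3. Main Theorem

### 3.1. Problem Formulation

Let $D_{n,m,w}(N)$ be the least $L$ with the following property: every $1$-Lipschitz, $w$-approximable map $I^n\to\mathbb R^m$ is within $1/N$ of a member of $\mathcal N_{n,m,w}$ of depth at most $L$. Let $\mathrm{Approx}(n,m,w)$ be the problem of deciding whether a given rational PL map $I^n\to\mathbb R^m$ is $w$-approximable.

**Theorem 1.** *Let $n\ge1$ and $w\ge7$.*

*(a) If $2w\ge3n+3$ and $m\le w$, then $\mathrm{Approx}(n,m,w)$ is decidable, and $D_{n,m,w}$ is bounded by a computable function.*

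*(b) If $2w\le3n+2$, then $\mathrm{Approx}(n,w,w)$ is undecidable. Moreover, with $d=\min(n,w-3)$, there are $c_1,c_2>0$ such that, for all large $N$,*
$$\mathrm{BB}(c_1N^{d})\le D_{n,w,w}(N)\le \mathrm{BB}(c_2N^n).$$

Part (a) is proved in Subsection 3.3 and part (b) in Subsection 3.5.

### 3.2. MLPs and Embeddings

We begin with the result on which the correspondence rests.

**Lemma 2** (Hwang, 2023)**.** *Every $C^2$-diffeomorphism of $\mathbb R^w$ is, on each compact set, a uniform limit of Leaky-ReLU MLPs of width $w$.*

We need the following PL form of the correspondence, for a single target.

**Lemma 3.** *Let $w\ge\max(n+3,m,5)$. A map $f:I^n\to\mathbb R^m\subset\mathbb R^w$ is $w$-approximable if and only if it is a uniform limit of PL embeddings $I^n\to\mathbb R^w$.*

**Proof.** Given an MLP, pad all its matrices with zeros to size $w\times w$, and perturb them to be invertible. The result is a PL homeomorphism of $\mathbb R^w$ whose restriction to $I^n$ is close to the MLP.

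Conversely, let $g:I^n\to\mathbb R^w$ be a PL embedding. PL balls unknot in codimension at least three (Zeeman, 1963). Hence $g=G|_{I^n}$, where $G$ is the end of a compactly supported isotopy of $\mathbb R^w$ starting at the identity. In dimension at least five, such a homeomorphism is a uniform limit of diffeomorphisms (Müller, 2014). Lemma 2 now shows that $g$ is $w$-approximable, and so are its first $m$ coordinates. ∎

### 3.3. Upper Bounds of the Depth

We use the usual finite nets for Lipschitz functions. Take the standard triangulation of the grid of mesh $1/(2j)$ in $I^n$. Let $\mathcal F_j$ consist of the maps $I^n\to\mathbb R^m$ that are affine on its simplices, vanish at the origin, have vertex values in $\frac1{2j}\mathbb Z^m$, and change by at most $1/(2j)$ along each edge.

These maps have a common Lipschitz constant independent of $j$, and
$$|\mathcal F_j|\le 3^{m(2j+1)^n}.$$
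Every $1$-Lipschitz $f$ with $f(0)=0$ is at distance less than $1/j$ from $\mathcal F_j$, as one sees by rounding its vertex values down. The normalization $f(0)=0$ does not affect the depth.

**Proposition 4.** *For all $n,m,w$, there is $c_2$ such that $D_{n,m,w}(N)\le\mathrm{BB}(c_2N^n)$.*

**Proof.** Encode a pair $(N,h)$ with $h\in\mathcal F_{2N}$ by a string of length $O(N^n)$. Let $\varphi$ search for a rational member of $\mathcal N_{n,m,w}$ at distance less than $1/(2N)$ from $h$, and return its depth. If $f$ is $w$-approximable and $\|f-h\|<1/(2N)$, the search succeeds, and the MLP it finds is within $1/N$ of $f$. Apply (1). ∎

A computable bound requires a way to discard targets on which this search might not stop. Let $\Delta$ be the diagonal of $I^n\times I^n$, and put $\tilde f(x,y)=f(x)-f(y)$. Call a map $\Phi$ *odd* if $\Phi(y,x)=-\Phi(x,y)$. We use two published results.

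**Lemma 5** (Criterion 1.7(a+) of Melikhov, 2002)**.** *Let $2w\ge3n+3$, and let $f:I^n\to\mathbb R^w$ be continuous. Suppose that $\tilde f$ is a uniform limit of continuous odd maps $\Phi$ with $\Phi^{-1}(0)=\Delta$. Then $f$ is a uniform limit of PL embeddings.*

Melikhov states the hypothesis in terms of isovariant approximations of $f\times f$. These are obtained from $\Phi$ by taking the two components $\frac12\big(f(x)+f(y)\pm\Phi(x,y)\big)$.

**Lemma 6** (special case of Theorem 1.3 of Čadek et al., 2017)**.** *Let $w\ge3$. Let $(X,A)$ be a finite simplicial pair with a free simplicial involution and $\dim X\le2w-3$. It is decidable whether a given equivariant simplicial map from $A$ to the antipodal sphere $S^{w-1}$ has a continuous equivariant extension to $X$.*

For $\delta>0$, let $A_\delta$ be the set of pairs $(x,y)$ with $\|\tilde f(x,y)\|\ge\delta$. We say that $f$ *passes the test at scale $\delta$* if $\tilde f|_{A_\delta}$ extends to a continuous odd map
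$$(I^n\times I^n)\setminus\Delta\to\mathbb R^w\setminus\{0\}.$$

**Lemma 7** (Testing Approximability)**.** *Let $2w\ge3n+3$, and consider continuous maps $I^n\to\mathbb R^w$.*

1. *If an embedding is at distance less than $\delta/2$ from $f$, then $f$ passes at scale $\delta$.*
2. *If $f_j\to f$ uniformly and $f_j$ passes at scale $\delta_j\to0$, then $f$ is a uniform limit of PL embeddings.*
3. *For rational PL $f$ and rational $\delta$, the test is decidable. Moreover, one can compute $\delta_0>0$ from $f$ such that the outcome is the same for all $0<\delta\le\delta_0$.*

The proof is in Appendix A.1.

**Proof of Theorem 1(a).** The hypotheses imply $w\ge n+3$. By Lemmas 3 and 7, a rational PL map is $w$-approximable exactly when it passes at scale $\delta_0$. This proves decidability.

Let $\mathcal G_j$ be the set of members of $\mathcal F_j$ that pass at scale $2/j$. It can be computed from $j$. By Lemmas 3 and 7(1), every $1$-Lipschitz, $w$-approximable $f$ with $f(0)=0$ is within $1/j$ of $\mathcal G_j$.

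We claim that
$$\max_{h\in\mathcal G_j}\operatorname{dist}(h,\mathcal N_{n,m,w})\to0\qquad(j\to\infty).$$
Otherwise, the Arzelà–Ascoli theorem gives a convergent subsequence of maps $h_j\in\mathcal G_j$ whose limit is not $w$-approximable. This contradicts Lemmas 7(2) and 3.

Given $N$, enumerate the pairs consisting of an integer $j\ge2N$ and a finite set of rational members of $\mathcal N_{n,m,w}$. Stop when every member of $\mathcal G_j$ is within $1/(2N)$ of that set. By the claim, this happens. The largest depth in the set bounds $D_{n,m,w}(N)$. ∎

### 3.4. Equations to Sheets

We first put Diophantine equations in a form in which each bilinear monomial occurs exactly once.

**Definition 8** (Table)**.** A *table* is a partition of $\{1,\dots,p\}\times\{1,\dots,q\}$ into *classes*, together with a prescribed value $0$ or $1$ for some rows and columns. These rows and columns are *pinned*, and the others are *free*. A *solution* is a pair $\xi\in\mathbb Z^p$, $\zeta\in\mathbb Z^q$ that takes the prescribed values and satisfies
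$$\sum_{(i,j)\in E}\xi_i\zeta_j=0\quad\text{for every class }E.\tag{2}$$
The *span* of a class is the smallest interval containing its row indices. Each class also carries a positive integer *height*, and distinct classes of equal height must have disjoint spans.

**Lemma 9** (Programs to Tables)**.** *There are an integer $H$ and an algorithm that assigns a table to each binary string $s$, with the following properties. The table has a solution if and only if $\mathsf U(s)$ is defined. It satisfies $2\le p\le H(|s|+1)$ and $q\le H$, and all its heights are at most $H$.*

The proof is in Appendix A.2. Now fix such a table, and let
$$k\ge2,\qquad n\ge2k,\qquad w=n+k+1.\tag{3}$$
Write $x\in\mathbb R^n$ as $(x',x'')$, where $x'=(y,z)\in\mathbb R^k\times\mathbb R^k$.

**Rows, columns and classes.** Represent row $i$ by $Y_i=\{ie_1\}\times\mathbb R^k$ and column $j$ by $Z_j=\mathbb R^k\times\{je_1\}$. They cross at $c_{ij}=(ie_1,je_1)$.

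Let $E$ be a class with height $h$ and first row $i_E$. Define the graph $T_E\subset\mathbb R^{2k}$ as the union, over $(i,j)\in E$, of the polygonal paths
$$(i,j,0,0)\to(i,j,h,0)\to(i,j,h,1)\to(i,0,h,1)\to(i_E,0,h,1).$$
The displayed coordinates are $(y_1,z_1,y_2,z_2)$, and all others are zero.

Each $T_E$ is connected. The graphs are pairwise disjoint: a point with $z_2<1$ determines $(i,j)$, and a point with $z_2=1$ determines the height and a point of the span. In particular, $c_{ij}\in T_E$ exactly when $(i,j)\in E$. Put $T=\bigcup_E T_E$.

**Directions.** In $\mathbb R^{k+1}$, set
$$P=[-1,1]^k\times[-2,1],\qquad \Sigma=\partial P,\qquad b=(0,\dots,0,-2).$$
For $t\in[0,1]$ and $\sigma\in\Sigma$, let $t*\sigma$ be obtained by clipping each coordinate of $\sigma$ to the corresponding side of $tP$. This is a PL substitute for scalar multiplication. It is $2$-Lipschitz in $t$ and satisfies
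$$t*\sigma\in t\Sigma,\qquad 1*\sigma=\sigma,\qquad t*b=tb.\tag{4}$$

Fix a rational PL map $[-0.1,0.1]^k\to\Sigma$ of degree one that sends the boundary to $b$. Define $u:\mathbb R^k\to\Sigma$ as the translate of this map on $\{ie_1\}[0.1]$ for each row $i$ pinned to $1$, and as $b$ elsewhere. Define $v$ in the same way from the columns. We regard $u=u(y)$ and $v=v(z)$ as functions on $\mathbb R^{2k}$.

**Amplitudes.** Let $\rho,\lambda,\mu:\mathbb R^{2k}\to[0,1]$ be, respectively, the functions
$$10\operatorname{dist}(x',T)-2,\qquad 10\operatorname{dist}\Big(x',\bigcup_{i\text{ free}}Y_i\Big)-1,\qquad 10\operatorname{dist}\Big(x',\bigcup_{j\text{ free}}Z_j\Big)-1,$$
clipped to $[0,1]$. Put $a_1=\min(\rho,\lambda)$ and $a_3=\min(\rho,\mu)$. The functions $u,v,a_1,a_3$ have Lipschitz constants bounded independently of $s$. They are constant on the line
$$J=\mathbb R\times\{(-1,\dots,-1)\}\subset\mathbb R^{2k}.$$

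**Sheets.** Let
$$C=[-2,p+2]\times[-2,H+2]^{2k-1},$$
and let $Q$ be the closed $2$-neighborhood of $C\times\{0\}$ in $\mathbb R^n$. The three sheets $f_1,f_2,f_3:Q\to\mathbb R^w$ are
$$f_1(x)=(x,\ a_1*u),\qquad f_2(x)=(x,\ 0),\qquad f_3(x)=(x,\ -(a_3*v)),$$
where $u,v,a_1,a_3$ are evaluated at $x'$.

The first sheet touches the second along the free rows. Separating them there involves the choice of an integer winding number $\xi_i$. The free columns similarly give integers $\zeta_j$. All three sheets meet along $T_E$, where these integers must satisfy (2). The next two lemmas make this precise.

**Lemma 10** (Solution to Separation)**.** *If the table has a solution, there are PL maps $U,V:\mathbb R^{2k}\to\Sigma$, both equal to $b$ on $J$, such that at every point:*

1. *$U=u$ if $a_1>0$, and $V=v$ if $a_3>0$;*
2. *either $U=b$ and $a_1\ge a_3$, or $V=b$ and $a_3\ge a_1$.*

**Lemma 11** (Separation to Solution)**.** *Suppose that continuous maps $g_1,g_2,g_3:Q\to\mathbb R^w$ have pairwise disjoint images and satisfy $\|g_\nu-f_\nu\|<1/20$ for $\nu=1,2,3$. Then the table has a solution.*

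The proofs are in Appendices A.3 and A.4. Lemma 11 does not assume that the perturbed sheets are graphs over $Q$, since the sheets produced by an MLP need not be.

### 3.5. Lower Bound of the Depth

The box $Q$ is long and has a bounded cross-section. We now coil it into a cube and join the three sheets into one.

**Proposition 12.** *Assume (3). There are a rational $c_0>0$ and an algorithm that assigns to each string $s$ a $1$-Lipschitz rational PL map $F_s:I^n\to\mathbb R^w$ with the following property. If $\mathsf U(s)$ is defined, then $F_s$ is $w$-approximable. Otherwise,*
$$\operatorname{dist}(F_s,\mathcal N_{n,w,w})\ge c_0(|s|+1)^{-1/n}.$$

**Proof.** Take the table of Lemma 9. All constants below are independent of $s$.

*Step 1: coiling.* Let $Q^+=Q[1]$ and $R=3\lceil p^{1/n}\rceil$. Divide $[0,R]^n$ into cubes of side $3$. By traversing the grid back and forth, choose $p$ distinct cubes such that consecutive ones share a facet. In each chosen cube, take the central unit cube together with the unit cubes joining it to the facets shared with its predecessor and successor.

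Each resulting piece is a bar or an elbow. It is the image of $I^n$ under a rational PL homeomorphism that is an isometry on the two end facets. After precomposing with symmetries of the cross-section, consecutive homeomorphisms agree on their common facet. Together they embed $[0,p]\times I^{n-1}$, and only finitely many pieces occur up to translation.

Rescaling the coordinates by bounded factors gives a rational PL embedding
$$\iota:Q^+\to[0,R]^n.$$
The derivatives of $\iota$ and $\iota^{-1}$ are bounded by a constant $\Lambda\ge1$.

Define $\kappa:Q^+\to\mathbb R^{2k}$ by keeping $x_1$ and clipping $x_2,\dots,x_{2k}$ to the interval with center $-1$ and radius $(H+5)\operatorname{dist}(x,\partial Q^+)$. Then $\kappa(x)=x'$ on $Q$, and $\kappa(\partial Q^+)\subset J$.

For a PL map $\chi$ on $\mathbb R^{2k}$ that is constant on $J$, let $\bar\chi$ equal $\chi\circ\kappa\circ\iota^{-1}$ on $\iota(Q^+)$ and that constant elsewhere. This is a PL map on $\mathbb R^n$. The maps $\bar u,\bar v,\bar a_1,\bar a_3$ have bounded derivatives, and hence bounded Lipschitz constants.

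*Step 2: joining.* Let $\Theta\subset\mathbb R^2$ be the polygonal arc
$$(0,1)\to(R+1,1)\to(R+1,0)\to(-1,0)\to(-1,-1)\to(R,-1).$$
Let $K$ be the set of $(x,\theta)$ with $(x_1,\theta)\in\Theta$ and $x_2,\dots,x_n\in[0,R]$. Parametrizing $\Theta$ at constant speed gives a $9R$-Lipschitz PL homeomorphism $\omega:I^n\to K$. Define $F:K\to\mathbb R^w$ by
$$F(x,\theta)=\Big(x,\ \min(\theta^+,\bar a_1)*\bar u-\min(\theta^-,\bar a_3)*\bar v\Big).$$
This map is $\Lambda'$-Lipschitz for an integer constant $\Lambda'$. Set
$$F_s=\frac{F\circ\omega}{9R\Lambda'}.$$

*Step 3: the solvable case.* Take $U,V$ from Lemma 10. For $0<\epsilon<1$, put
$$t_1=(1-\epsilon)\min(\theta^+,\bar a_1)+\epsilon\theta^+,\qquad t_3=(1-\epsilon)\min(\theta^-,\bar a_3)+\epsilon\theta^-,$$
and define the PL map
$$G_\epsilon(x,\theta)=(x,\ t_1*\bar U-t_3*\bar V).$$
By Lemma 10(1), $\|G_\epsilon-F\|\le2\epsilon$.

To check that $G_\epsilon$ is injective, fix $x$. For $\theta\ge0$, we have $t_3=0$, and $t_1$ is strictly increasing in $\theta$. The sets $t\Sigma$ are pairwise disjoint, so (4) shows that these values of $\theta$ have distinct images. The same holds for $\theta\le0$.

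Values of strictly opposite signs occur over the same $x$ only as $\theta=1$ and $\theta=-1$. The difference of their images is
$$(0,\ r_1*\bar U+r_3*\bar V),\qquad r_\nu=(1-\epsilon)\bar a_\nu+\epsilon>0.$$
By Lemma 10(2) and (4), its last coordinate is at most $-2\max(r_1,r_3)+\min(r_1,r_3)<0$. Thus $G_\epsilon$ is an embedding, and $F_s$ is $w$-approximable by Lemma 3.

*Step 4: the unsolvable case.* Suppose that an embedding $G:K\to\mathbb R^w$ satisfies $\|G-F\|<1/(20\Lambda)$. A segment of length less than $1/(20\Lambda)$ that starts in $\iota(Q)$ pulls back under $\iota$ to a path of length less than $1/20$. In particular, it stays in $\iota(Q^+)$. We may therefore define
$$g_\nu(x)=(\iota^{-1}\times\mathrm{id})\big(G(\iota(x),2-\nu)\big),\qquad x\in Q,\quad \nu=1,2,3.$$
These maps have disjoint images and satisfy $\|g_\nu-f_\nu\|<1/20$. This contradicts Lemma 11.

Every member of $\mathcal N_{n,w,w}$ is a limit of embeddings. Hence
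$$\operatorname{dist}(F_s,\mathcal N_{n,w,w})\ge\frac1{180R\Lambda\Lambda'}.$$
The proposition follows because $R\le6\big(H(|s|+1)\big)^{1/n}$. ∎

**Proof of Theorem 1(b).** The upper bound is Proposition 4. For the other assertions, put $k=w-d-1\ge2$. The inequality $d\ge2k$ is equivalent to $3d\ge2w-2$. It holds for $d=n$ by hypothesis, and for $d=w-3$ because $w\ge7$.

Apply Proposition 12 in input dimension $d$, and regard $F_s$ as a map on $I^n$ that ignores the remaining coordinates. This does not change the best error at any depth. Since $F_s$ is $w$-approximable exactly when $\mathsf U(s)$ is defined, $\mathrm{Approx}(n,w,w)$ is undecidable.

Now let $\ell=\lfloor(c_0N/2)^d\rfloor-1$. If $|s|\le\ell$ and $\mathsf U(s)$ is undefined, every MLP of width $w$ is at distance at least $2/N$ from $F_s$. Therefore, for any $L\ge D_{n,w,w}(N)$ and $|s|\le\ell$,
$$\mathsf U(s)\text{ is defined}\iff\text{some member of }\mathcal N_{n,w,w}\text{ of depth}\le L\text{ is within }1/N\text{ of }F_s.\tag{5}$$

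Consider the following algorithm with input $(N,t)$, where $t$ is a string. It computes $L=\mathsf U(t)$ and decides the right side of (5) for every $|s|\le\ell$. It then evaluates $\mathsf U$ on the accepted strings and returns one more than the largest value.

Suppose that $D_{n,w,w}(N)<\mathrm{BB}(\ell/2)$. Choose $|t|\le\ell/2$ with $\mathsf U(t)=\mathrm{BB}(\ell/2)$. By (5), the algorithm returns $\mathrm{BB}(\ell)+1$. Its input has length at most $\ell/2+O(\log N)$, so (1) gives
$$\mathrm{BB}(\ell)+1\le\mathrm{BB}\big(\ell/2+O(\log N)\big).$$
This is impossible for large $N$. Hence $D_{n,w,w}(N)\ge\mathrm{BB}(\ell/2)$ for all large $N$. ∎

By Lemma 3, the theorem also has a purely topological consequence.

**Corollary 13.** *Let $w\ge\max(n+3,7)$. Whether a rational PL map $I^n\to\mathbb R^w$ is a uniform limit of PL embeddings is decidable if and only if $2w\ge3n+3$.*

## 4. Conclusion

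Width $2n+1$ guarantees that every target with at most that many outputs can be approximated. We have found a second threshold, at width $\frac32(n+1)$. From there on, approximable PL targets can be recognized, and the depth can be bounded in advance. Below it, for $w\ge7$ and $m=w$, neither is possible.

Several cases are not settled here. We do not treat widths $w\le6$, or output dimensions $m<w$ below the threshold. The two exponents in Theorem 1(b) differ when $w\le n+2$. Finally, the computable bound in Theorem 1(a) comes from a search, and we do not know whether a polynomial bound holds throughout that range.

## Appendix A. Proofs

### A.1. Proof of Lemma 7

(1) Let $g$ be the embedding, and put $\delta'=\|\tilde g-\tilde f\|<\delta$. Choose a continuous symmetric function $\chi$ with values in $[0,1]$ that equals $1$ on $A_\delta$ and $0$ where $\|\tilde f(x,y)\|\le\delta'$. Then $\chi\tilde f+(1-\chi)\tilde g$ is odd, equals $\tilde f$ on $A_\delta$, and has no zero outside $\Delta$.

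(2) Let $\Psi_j$ be the extension for $f_j$. Define $\Phi_j=0$ on $\Delta$, and elsewhere put
$$\Phi_j(x,y)=\big(\|\tilde f_j(x,y)\|+\delta_j\|x-y\|\big)\frac{\Psi_j(x,y)}{\|\Psi_j(x,y)\|}.$$
This map is continuous and odd, and it vanishes exactly on $\Delta$. It differs from $\tilde f_j$ by at most $\delta_j$ where $\|\tilde f_j(x,y)\|\ge\delta_j$, and by at most $3\delta_j$ elsewhere. Hence $\Phi_j\to\tilde f$, and Lemma 5 applies.

(3) Compute a symmetric triangulation of $I^n\times I^n$ such that, on each simplex, $\tilde f$ and its pointwise norm are affine and no coordinate of $\tilde f$ changes sign. Let $\delta_0$ be the least positive norm of $\tilde f$ at a vertex, or $1$ if there is none. Let $A$ be the subcomplex spanned by the vertices where $\tilde f\neq0$.

For $0<\delta\le\delta_0$, the set $A_\delta$ deformation retracts equivariantly onto $A$, by shrinking the barycentric coordinates of the other vertices to zero. By homotopy extension, $f$ passes at scale $\delta$ exactly when $\tilde f|_A$ extends. This condition does not depend on $\delta$.

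For a given rational $\delta$, subdivide so that $A_\delta$ and $\Delta$ are full subcomplexes. Let $X$ consist of the simplices disjoint from $\Delta$. It contains $A_\delta$ and is an equivariant deformation retract of the complement of $\Delta$.

Send each vertex of $A_\delta$ to $\pm e_i$, according to the position and sign of the first nonzero coordinate of $\tilde f$. This defines an odd simplicial map to the boundary of the cross-polytope. On each simplex, this map and $\tilde f$ take nonzero values in a common closed orthant, so the linear homotopy between them avoids zero. Since $\dim X\le2n\le2w-3$, Lemma 6 decides the test. ∎

### A.2. Proof of Lemma 9

Every computably enumerable set of integers is Diophantine (Matiyasevich, 1970). Hence there is a fixed polynomial equation with a parameter $\nu$ with the following property: if $\nu$ has binary expansion $1s$, the equation has an integer solution exactly when $\mathsf U(s)$ is defined.

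By introducing variables for intermediate values, negatives and copies, we replace it by a fixed finite system with three kinds of conditions:

- a variable equals $0$ or $1$;
- a sum of distinct variables equals zero;
- $\xi_c=\xi_a\xi_b$, with $a,b,c$ distinct.

We may assume that $\nu$ occurs only in one sum equation.

To produce $\nu$ from $s$, set $\nu_0=1$. For $1\le t\le|s|$, set $\sigma_t=s_t$ and impose
$$\nu_{t-1}+\nu_t'=0,\qquad \nu_{t-1}+\nu_t''+\sigma_t=0,\qquad \nu'_t+\nu''_t+\nu_t=0.\tag{6}$$
These equations give $\nu_t=2\nu_{t-1}+s_t$, so we take $\nu=\nu_{|s|}$.

Use one row for each variable, in the order
$$\nu_0,\ \nu_1',\nu_1'',\sigma_1,\nu_1,\ \nu_2',\nu_2'',\sigma_2,\nu_2,\ \dots,$$
followed by the other variables of the fixed system. Pin the rows whose values are prescribed. The columns and classes are as follows.

1. For each of the three types of equation in (6), add one column pinned to $1$. Each equation of that type becomes the class of cells of this column in the rows of its variables. Classes of one type have disjoint spans, so three heights suffice.
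2. For each sum equation of the fixed system, add a column pinned to $1$, and form a class in the same way.
3. For each equation $\xi_c=\xi_a\xi_b$, add a free column $j$ and a column $j'$ pinned to $1$. Form the classes $\{(1,j),(b,j')\}$ and $\{(a,j),(c,j')\}$. Since row $1$ is pinned to $1$, they say that $\zeta_j=-\xi_b$ and $\xi_c=\xi_a\xi_b$.
4. Add one more free row, and put all unused cells into a final class.

Give each of the boundedly many classes in items 2–4 its own height. The size bounds follow.

A solution of the table solves the original system. Conversely, a solution of the system gives values that satisfy (2) for every class except possibly the final one. Choose the value of the additional row so that $\sum_i\xi_i=0$. The left sides of (2) then add up to $(\sum_i\xi_i)(\sum_j\zeta_j)=0$, so the final equation holds as well. ∎

### A.3. Proof of Lemma 10

Let $(\xi,\zeta)$ be a solution. For each free row $i$, replace $u$ on $\{ie_1\}[0.1]$ by a PL map to $\Sigma$ of degree $\xi_i$ that sends the boundary to $b$. Call the result $\hat u$, and define $\hat v$ in the same way.

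Outside the interiors of the cubes $\{c_{ij}\}[0.1]$, the map $(\hat u,\hat v):\mathbb R^{2k}\to\Sigma\times\Sigma$ takes values in
$$\Sigma\vee\Sigma=(\Sigma\times\{b\})\cup(\{b\}\times\Sigma).$$
On the cube $\{c_{ij}\}[0.1]$, it has degree $\xi_i\zeta_j$ relative to $\Sigma\vee\Sigma$.

The interior of $T_E[0.2]$ is connected. It contains the cubes with $(i,j)\in E$ and misses the others. Join those cubes by thin tubes to obtain a PL ball $B_E$ in this interior.

Since $k\ge2$, the space $\Sigma\vee\Sigma$ is simply connected. The product $\Sigma\times\Sigma$ is obtained from it by attaching one $2k$-cell. By the relative Hurewicz theorem, the degree is therefore an isomorphism
$$\pi_{2k}(\Sigma\times\Sigma,\Sigma\vee\Sigma)\cong\mathbb Z.$$
The degree on $B_E$ is zero by (2). We can thus replace the map on $B_E$, keeping its boundary values, by a map into $\Sigma\vee\Sigma$. By relative simplicial approximation, the replacement can be taken to be PL.

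Do this for every class, and call the result $(U,V)$. It takes all its values in $\Sigma\vee\Sigma$, and it equals $(b,b)$ on $J$.

We changed $u$ only where $\rho=0$ or $\lambda=0$, and we changed $v$ only where $\rho=0$ or $\mu=0$. This proves (1).

On $T[0.2]$, we have $a_1=a_3=0$, so (2) holds there. A point outside $T[0.2]$ is at distance more than $0.2$ from every $c_{ij}$. It is therefore at distance more than $0.2$ from all the rows, or from all the columns. In the first case, $U=b$ and $\lambda=1$, so $a_1=\rho\ge a_3$. The second case is symmetric. ∎

### A.4. Proof of Lemma 11

Put $Y=T\cup\bigcup_iY_i$ and $Z=T\cup\bigcup_jZ_j$. These are unions of cells of the integer lattice, and $Y\cap Z=T$.

Let $\pi$ act on each coordinate by collapsing $[j-0.4,j+0.4]$ to $j$ for each integer $j$, and by interpolating affinely in between. For every union $X$ of lattice cells, we have $X[0.4]=\pi^{-1}(X)$. Consequently,
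$$Y[0.4]\cap Z[0.4]=\bigsqcup_E T_E[0.4].\tag{7}$$
The sets on the right are at least $0.2$ apart, and more than $1$ away from $\partial C$.

The linear homotopy from the identity to $\pi$ preserves $Y$, $Y[0.4]$, $C$ and $\partial C$. Since $k\ge2$, the graph $T$ has no $k$-cells. Hence
$$H_k\big(Y[0.4]\cap C,\ Y[0.4]\cap\partial C\big)=\bigoplus_i\mathbb Z\,[Y_i\cap C],\tag{8}$$
and likewise for $Z$. We orient all rows alike and all columns alike.

Let $e=e_w$. Let $h$ be the restriction of $g_2$ to $C\times\{0\}$, and define two maps on $Q\times[0,\infty)$ by
$$S_1(\alpha,\tau)=g_1(\alpha)-\tau e,\qquad S_3(\gamma,\tau)=g_3(\gamma)+\tau e.$$
The hypotheses are open conditions, so we may assume that the $g_\nu$ are smooth. Translate $g_1$ and $g_3$ by small generic vectors. By Sard's theorem, all double and triple intersections of $S_1$, $S_3$ and $h$ are then transverse, also along the boundary faces used below. We will count the triple intersections in two ways.

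*Step 1: the unknowns.* Consider
$$\Gamma_1=\{(\alpha,\tau,x)\in Q\times[0,\infty)\times C: S_1(\alpha,\tau)=h(x)\}.$$
At each of its points, $\tau>0$ by disjointness, and $\|\alpha-(x,0)\|<0.1$. Thus $\Gamma_1$ is a compact oriented manifold of dimension $(n+1)+2k-w=k$, possibly with corners, whose boundary lies over $\partial C$.

At such a point, the last coordinate of $f_1(\alpha)$ exceeds $-0.1$. Since $a_1*u=b$ outside $Y[0.3]$, we get $\alpha'\in Y[0.3]$ and $x\in Y[0.4]$. By (8), the projection of $\Gamma_1$ to $C$ represents a class $\sum_i\xi_i[Y_i\cap C]$ with integers $\xi_i$.

In the same way, $S_3$ gives a relative cycle $\Gamma_3$ in $Z[0.4]$ with class $\sum_j\zeta_j[Z_j\cap C]$.

*Step 2: the pinned values.* Let row $i$ be pinned, and consider the disc
$$\Omega=\{ie_1\}[0.5]\times\{-e_1\}\subset C.$$
It crosses $Y_i$ once and misses the other rows, and its boundary misses $Y[0.4]$. Up to a sign independent of $i$, the coefficient $\xi_i$ is therefore the intersection number of $S_1$ with $h|_\Omega$.

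Deform $(g_1,g_2)$ linearly to $(f_1,f_2)$. The distance estimates of Step 1 persist. Thus $S_1$ never meets $h(\partial\Omega)$, and no intersection has $\alpha\in\partial Q$. Within distance $0.1$ of $\Omega$, we have $a_1=1$ and hence $\|a_1*u\|\ge1$. So no intersection has $\tau=0$ either, and the intersection number does not change.

For $(f_1,f_2)$, this number is, up to a fixed sign, the degree of $u$ on $\{ie_1\}[0.5]$. That degree is the pinned value. After replacing $\xi$ by $-\xi$ if necessary, all pinned rows have their prescribed values. The same argument applies to $\zeta$.

*Step 3: the first count.* Fix a class $E$. Let $m_E$ be the signed number of triple intersections
$$S_1(\alpha,\tau_1)=S_3(\gamma,\tau_3)=h(x),\qquad x\in T_E[0.4].$$
Up to a sign depending only on the dimensions, this is the intersection number of the projections of $\Gamma_1$ and $\Gamma_3$ inside $T_E[0.4]$.

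By (7), chains in $Y[0.4]$ and $Z[0.4]$ can meet only in the separate sets $T_{E'}[0.4]$, away from $\partial C$. The intersection number in each of these sets therefore depends only on the two relative homology classes. Each $Y_i$ crosses each $Z_j$ once, at $c_{ij}$, always with the same sign. Hence
$$m_E=\pm\sum_{(i,j)\in E}\xi_i\zeta_j.\tag{9}$$

*Step 4: the second count.* Now intersect $S_1$ with $S_3$ first. Put
$$M=\{(\alpha,\gamma,\tau)\in Q\times Q\times[0,\infty): g_1(\alpha)-g_3(\gamma)=\tau e,\ \|\alpha''\|\le1\}.$$
On $M$, we have $\tau>0$ and $\|\alpha-\gamma\|<0.1$. The last coordinates of $(a_1*u)(\alpha')$ and $(a_3*v)(\gamma')$ are at most $1$, and their sum exceeds $-0.1$. Neither vector can therefore equal $b$. Thus $\alpha'\in Y[0.3]$ and $\gamma'\in Z[0.3]$. By (7), both points lie in $T_{E'}[0.4]$ for a single class $E'$.

Let $M_E$ be the part of $M$ that belongs to $E$. It is a compact oriented $(n-k)$-manifold, with boundary only where $\|\alpha''\|=1$. The segments from $g_3(\gamma)$ to $g_1(\alpha)$ sweep out an $(n-k+1)$-chain
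$$W_E:M_E\times[0,1]\to\mathbb R^w.$$
Its intersections with $h$ are exactly the triple intersections counted in Step 3. By associativity of the oriented intersection product, $m_E=\pm W_E\cdot h$.

We close up $W_E$ inside the first and third sheets. Let $C_t$ be the set of points of $C$ at distance at least $t$ from $\partial C$. Consider the two pairs
$$O=C_1\times[-2,2]^{n-2k},\qquad O_0=\{x\in O:\|x''\|\ge\tfrac12\},$$
$$\hat O=C_{1/2}\times\mathbb R^{n-2k}\times\mathbb R^{k+1},\qquad \hat O_0=\{(x,\sigma)\in\hat O:\|x''\|\ge\tfrac14\}.$$
If $n=2k$, the sets $O_0$ and $\hat O_0$ are empty. In all cases, the homology of both pairs vanishes outside degree $n-2k$.

The projections $\alpha(M_E)$ and $\gamma(M_E)$ are relative $(n-k)$-cycles in $(O,O_0)$. They therefore bound chains $b_1$ and $b_3$ in $O$, modulo chains in $O_0$. With the appropriate sign,
$$\hat W=W_E\pm\big(g_1(b_1)-g_3(b_3)\big)$$
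is a relative $(n-k+1)$-cycle in $(\hat O,\hat O_0)$. Its class is zero, because $n-k+1\ne n-2k$.

The set $h(C)$ misses $\hat O_0$, and $h(\partial C)$ misses $\hat O$. Thus the intersection number with $h$ is defined on relative homology classes, and $\hat W\cdot h=0$. The chains $g_1(b_1)$ and $g_3(b_3)$ miss $h(C)$, since the sheets are disjoint. Hence $W_E\cdot h=0$, and so $m_E=0$.

By (9), the pair $(\xi,\zeta)$ satisfies (2) for every class. Together with Step 2, this shows that it solves the table. ∎
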